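# Adaptive Enrichment Toward the Best Subgroup: An Attainable Oracle and the Exact Minimax Risk with Many Subgroups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well an adaptive experiment with $N$ subjects can find the best of $m$ subgroups and estimate its treatment effect. Outcomes are sub-Gaussian, with unknown variances bounded away from zero. Suppose that one effect exceeds the others by a margin $w$, and that the others are drawn from an arbitrary distribution $F$. When $m$, $N/m$ and $Nw^2$ exceed a fixed power of $\log N$, we determine the sample size needed for correct selection with a prescribed probability, including its leading constant. It is the value of an optimal stopping problem for a single Brownian motion. One design attains it without knowing $F$, $w$ or the variances. With Gaussian outcomes, no design can do better even if it knows all three. The same design gives a confidence interval for both the selected and the best effect, valid with or without ties. Its length is optimal for each $F$ with enough mass near the top. Under the same conditions on $m$ and $N/m$, the minimax mean squared error for the largest effect is $(0.3088\ldots+o(1))V/N$, where $V$ is the sum of the subgroups' Neyman variances. Balanced enrollment loses a factor of order at least $\log m$.

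## 1 Introduction

### 1.1 Motivation

A study of treatment effect heterogeneity often ends by naming the subgroup that benefits most and reporting its effect. With many candidates, the apparent winner may be the wrong one, and its estimate is inflated.

Wei, Ma and Wang (2023) proposed to address both problems through the design. They steer enrollment and treatment assignment toward an oracle allocation, and ask whether an experimenter who starts with no knowledge of the outcome distributions can compete with that oracle. For a fixed number of subgroups with distinct effects, they prove that the allocation converges and that the selected estimate is asymptotically normal. Their comparison of selection probabilities treats the assignments as independent.

For the large deviation criterion they use, the oracle cannot in general be matched (Degenne, 2023; Goldberger, 2026). We take up their question at a fixed confidence level, such as 95%, with a growing number of subgroups. In this regime the answer is positive, and the limits of adaptive design can be computed exactly.

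### 1.2 Our contribution

The results hold for sub-Gaussian outcomes with nondegenerate variances, under the growth conditions of Section 5.1.

First, we identify an oracle sample size $N^*$ for every distribution $F$ of the competing effects. With Gaussian outcomes and $(1-\eta)N^*$ subjects, every design falls short of the target selection probability. No valid design can reliably report an interval of the corresponding length either (Theorem 1).

Second, we give one design that succeeds with $(1+\eta)N^*$ subjects for all $F$ simultaneously (Theorem 3). The guarantee on interval length also requires many subgroups near the top of $F$. The design uses Neyman allocation within subgroups and drops subgroups at a futility boundary learned from small pilots. Its interval is valid for every configuration of effects, with no separation assumption (Theorem 2).

Third, we obtain exact worst-case constants for interval length and mean squared error (Theorem 4). Neither contains the logarithmic penalty of the winner's curse. In contrast, any design with balanced enrollment pays that penalty in mean squared error, however it adapts treatment assignment (Proposition 1).

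### 1.3 Existing literature

The large deviation oracle goes back to Glynn and Juneja (2004). Limits on attaining it are studied by Carpentier and Locatelli (2016), Degenne (2023), Goldberger (2026), and Li and Wan (2026).

At error level $\alpha$, finding a $w$-optimal arm takes order $mw^{-2}\log(1/\alpha)$ observations in the worst case (Mannor and Tsitsiklis, 2004; Even-Dar, Mannor and Mansour, 2006). Thus it is already known that adaptivity can remove a factor $\log m$. Hassidim, Kupfer and Singer (2020) sharpen the constant and give a conditional lower bound.

Instance-specific results are of two kinds. Garivier and Kaufmann (2016) obtain exact constants as $\alpha\to0$ with the instance fixed. The gap-entropy theory covers fixed $\alpha$, up to constant factors (Chen, Li and Qiao, 2017; Aronow, Kallus and Lopatto, 2026). Both concern expected stopping times. We use a fixed budget and obtain an exact, distribution-specific constant at fixed $\alpha$. To our knowledge this is new, as is the minimax constant for estimation.

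Sequential probability ratio tests are optimal in search problems with two known types of arm (Lai et al., 2011; Chandrasekaran and Karp, 2014). Our oracle extends this idea to an unknown distribution of types. It uses tests of power one (Robbins, 1970) and error spending (Lan and DeMets, 1983). Two proof devices are also standard: embedding one real arm among simulated ones, and replacing a stopping rule by a boundary with the same error spending.

Guo and He (2021) and Andrews, Kitagawa and McCloskey (2024) correct for selection after the data are collected. Wang et al. (2022) give adaptive sampling rates for the upper endpoint of a distribution of arms under a tail condition. Our validity and minimax results need no condition on the effects.

## 2 An adaptive experiment framework

There are $m$ disjoint subgroups. Subjects from subgroup $j$ have independent and identically distributed potential outcomes $(Y(0),Y(1))$, with standard deviations $\sigma_j(0),\sigma_j(1)$. Subjects from different subgroups are independent. Write

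$$\tau_j=\mathbb E[Y(1)-Y(0)\mid j],\qquad v_j=\{\sigma_j(1)+\sigma_j(0)\}^2,\qquad V=\sum_{j=1}^m v_j .$$

Under Neyman allocation, $n$ subjects estimate $\tau_j$ with variance $v_j/n$. Let $\tau^*=\max_j\tau_j$, and let $\tau_{(k)}$ be the $k$th largest effect.

A *design* enrolls at most $N$ subjects. It chooses each subject's subgroup and treatment using the earlier data and auxiliary randomization. It then reports a subgroup $J$ and an interval $[L,U]$, or a point estimate $\hat\tau$ of $\tau^*$.

Fix $\alpha\in(0,1)$. The report is *valid* over a class of distributions if, throughout the class,

$$\mathbb P(L\le\tau_J\le\tau^*\le U)\ge1-\alpha. \tag{1}$$

The length $U-L$ then also bounds the loss from choosing $J$.

## 3 Design objectives and the oracle sample size: An optimal stopping perspective

Let $F$ be a distribution with finite upper endpoint $t_F$, and let $w>0$. Under $\mathbb P^F$, the effects are drawn independently from $F$. Under $\mathbb P^{F,j}$, the effect of subgroup $j$ is instead $t_F+w$. The variances are fixed in both models. We have two objectives:

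- to select subgroup $j$ with probability at least $1-\alpha$ under each $\mathbb P^{F,j}$;
- to report a valid interval whose length is below $w$ under $\mathbb P^F$.

Let $B$ be a Brownian motion with unit variance and with drift $\theta$ under $\mathrm P_\theta$. A *rule* is a possibly randomized stopping time $T\in[0,\infty]$. Its *size* is $\mathrm P_0(T<\infty)$. Define

$$\gamma_\alpha(F,w)=\inf\left\{\int \mathrm E_{\tau-t_F-w}[T]\,F(d\tau):\ \mathrm P_0(T<\infty)\le\alpha\right\},\qquad N^*=V\gamma_\alpha(F,w). \tag{2}$$

Stopping represents dropping a subgroup. The oracle drops ordinary subgroups as fast as possible, while losing a subgroup at level $t_F+w$ with probability at most $\alpha$.

**Lemma 1.**

(a) There is a rule of size $\alpha$ with $\mathrm E_{-\Delta}T\le2w^{-2}\log(1/\alpha)$ for all $\Delta\ge w$. Moreover,

$$2\log(1/\alpha)\int\frac{F(d\tau)}{(t_F+w-\tau)^2}\ \le\ \gamma_\alpha(F,w)\ \le\ \frac{2\log(1/\alpha)}{w^2}.$$

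(b) Let $\delta\in[0,1]$. A rule of size at most $p$ can be changed into one of size at most $p-\delta p(1-p)$, with every expected duration multiplied by at most $1+\delta$.

The lower bound has the form of variance divided by squared gap, as in the enrichment proportions of Wei, Ma and Wang. The two bounds agree when $F$ is a point mass.

For another example, let $F$ be uniform on $[-1,0]$ and let $w\le1$. Take the minimum of the rules in (a) with gaps $2^rw$ and sizes $\alpha2^{-r-1}$, $r\ge0$. Its cost is $O(1/w)$, which matches the lower bound in order. Here $N^*\asymp V/w$, compared with $V/w^2$ for a point mass.

## 4 Adaptive enrichment design

### 4.1 Runs and futility boundaries

Put $\ell=\log N$, $q=\ell^{-18}$ and $k=\lceil\ell^{20}\rceil$. Interim analyses, called *looks*, take place at information times

$$t_i=\frac{N}{m\ell}\,(1+1/\ell)^{i-1},\qquad i\ge1,$$

and we set $t_0=0$. Let $D$ be the largest look not exceeding $N\ell^{-23}$, and let $\varepsilon=\ell/\sqrt D$.

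Given estimates $\hat\sigma_j(d)$, a *run* of subgroup $j$ enrolls fresh subjects in blocks. Block $i$ randomly assigns

$$\left\lceil (t_i-t_{i-1})\,\hat\sigma_j(d)\{\hat\sigma_j(1)+\hat\sigma_j(0)\}\right\rceil$$

subjects to arm $d$. Starting from $S(0)=0$, the increment $S(t_i)-S(t_{i-1})$ is $t_i-t_{i-1}$ times the block's difference in means.

A *boundary* is a vector $b=(b_t)$ indexed by the looks $t\le D$. Let $T_b$ be the first such look with $B_t\le b_t$, or $\infty$ if there is none. Put

$$c_b(\Delta)=\mathrm E_{-\Delta}[T_b\wedge D].$$

Let $\mathcal B$ be the set of boundaries with $b_t\ge-\ell\sqrt t$ and size at most $\alpha-1/\ell$. The size constraint forces $b_t\le\Phi^{-1}(\alpha)\sqrt t$, so $\mathcal B$ is compact. For large $N$ it contains the boundary $-\ell\sqrt t$.

### 4.2 Proposed design for selection and inference

**Stage 1.** Assign $\lfloor N/(2m\ell)\rfloor$ subjects to each arm of each subgroup. Compute the sample standard deviations $\hat\sigma_j(d)$ and the resulting $\hat v_j$. Let $\tilde\tau$ be the largest difference in means.

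**Stage 2.** A *pilot at level $u$* has three steps.

1. Include each subgroup in a set $\mathcal P$ independently with probability $q$.
2. Run each included subgroup until the first look $t\ge\ell^{12}t_1$ at which $u-S(t)/t\ge\ell^7/\sqrt t$ or $t\ge\ell^{12}D$. Record $\hat\Delta_j=u-S(t)/t$. If the pilot would use more than $N/\ell^3$ subjects, abort it and reject $u$.
3. Minimize $\hat C_b=q^{-1}\sum_{j\in\mathcal P}\hat v_jc_b(\hat\Delta_j)$ over $\mathcal B$. Accept $u$ if the minimum is at most $(1-\ell^{-1/2})N$, and reject it otherwise.

Run a pilot at $\tilde\tau+2$. Then bisect $[\tilde\tau-2,\tilde\tau+2]$ for $\lceil4\ell\rceil$ steps, with a fresh pilot at each midpoint. An accepted midpoint becomes the upper endpoint, and a rejected one becomes the lower endpoint. Let $\hat u$ be the final upper endpoint and $\hat b$ its minimizing boundary.

**Stage 3.** Run every subgroup up to time $D$. Drop it at the first look with $S(t)-\hat ut\le\hat b_t$.

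**Statistical inference after Stage 3.** Let $L$ be the largest value of $S(t)/t-\ell/\sqrt t$ over all looks of all runs. Let $J$ be the subgroup that attains it, and set

$$U=\max\{\hat u,\ L+2\varepsilon\}.$$

If the first pilot rejects, or a step cannot be carried out within the budget, report the whole real line and any subgroup.

### 4.3 Proposed design for point estimation

Let $\rho=2.093\ldots$ be the root of $2\log\rho=1+1/\rho$, and put

$$c^*=\max_{r>1}\frac{4\log r}{(1+r)^2}=\frac{4\log\rho}{(1+\rho)^2}=0.3088\ldots$$

Fix $\eta>0$. After Stage 1, set

$$s^2=(1+\eta)\frac{c^*\sum_j\hat v_j}{N},\qquad a_0=(1+\rho)s,\qquad x_0=2\log\rho .$$

**Stage 2′.** Include each subgroup with probability $q$, and run it to the first look $t\ge\ell^4/s^2$. Let $y$ be the largest resulting $S(t)/t$, plus $s/\ell$.

**Stage 3′.** Run every subgroup up to time $D$. Drop it at the first look with $S(t)-yt\le a_0t/2-x_0/a_0$.

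With $L$ defined as before, let $\hat\tau$ be the projection of $\max\{y+s,L\}$ onto $[\tilde\tau-1,\tilde\tau+1]$. If a step cannot be carried out, report $\tilde\tau$.

## 5 Theoretical investigation

### 5.1 Assumptions and additional notation

Limits are taken as $N\to\infty$ with $\alpha$, $\eta$ and $\kappa$ fixed. All other quantities, including $F$ and $w$, may depend on $N$.

**Assumption 1.** In every subgroup and arm, $\sigma_j(d)\ge1/\kappa$ and $\mathbb E\exp[\lambda\{Y(d)-\mathbb EY(d)\}]\le\exp(\kappa^2\lambda^2/2)$ for all $\lambda$.

**Assumption 2.** $\ell^{30}\le m\le N/\ell^{30}$.

The effects are unrestricted. Assumption 1 gives $v_j\asymp1$ and $V\asymp m$. Assumption 2 holds for large $N$ if $N^\delta\le m\le N^{1-\delta}$ for a fixed $\delta>0$.

The lower bounds use the *Gaussian submodel*

$$Y(d)\sim\mathcal N\!\left((2d-1)\tau_j\sigma_j(d)/\sqrt{v_j},\ \sigma_j(d)^2\right).$$

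In it, a subject from either arm of subgroup $j$ is equivalent, after rescaling, to one $\mathcal N(\tau_j,v_j)$ observation.

### 5.2 Theoretical properties of the proposed design

**Theorem 1 (The oracle sample size is necessary).** Consider the Gaussian submodel under Assumptions 1–2. Suppose that $Nw^2\to\infty$ and $N\le(1-\eta)N^*$. Take any sequence of designs, which may depend on $F$, $w$ and the variances.

(a) $\limsup_N\min_j\mathbb P^{F,j}(J=j)<1-\alpha$.

(b) If the designs are valid over the submodel, then $\limsup_N\mathbb P^F(U-L<w)<1$.

**Theorem 2 (Uniform validity).** Under Assumptions 1–2, the design of Section 4.2 satisfies (1) for all $N\ge N_0(\alpha,\kappa)$ and all configurations of effects.

**Theorem 3 (The oracle sample size is attained).** Under Assumptions 1–2, suppose that $Nw^2\ge\ell^{30}$. The design of Section 4.2 has the following properties.

(a) If $N\ge(1+\eta)N^*$, then $\min_j\mathbb P^{F,j}(J=j)\ge1-\alpha$ for large $N$. This remains true if $\tau_j$ is any value above $t_F+w$.

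(b) If $N\ge(1+\eta)N^*$ and $mF([t_F-\delta_Nw,t_F])\ge\ell^{30}$ for some $\delta_N\to0$, then $\mathbb P^F(U-L<w)\to1$.

(c) Suppose instead that the effects are fixed, with $\tau_1\ge\tau_j+w$ for all $j\ge2$. Then $\mathbb P(J=1)\ge1-\alpha$ for large $N$, provided that

$$N\ge(1+\eta)\inf_{T:\ \mathrm P_0(T<\infty)\le\alpha}\ \sum_{j\ge2}v_j\mathrm E_{\tau_j-\tau_1}T .$$

The design uses only $N$, $m$ and $\alpha$. Theorems 1 and 3 therefore show that ignorance of the effect distribution, the margin and the variances costs a vanishing fraction of the sample.

### 5.3 Exact minimax constants

**Theorem 4.** Suppose that Assumptions 1–2 hold. Suprema are over all distributions that satisfy Assumption 1 with the given variances.

(a) Let $w_0=\sqrt{2V\log(1/\alpha)/N}$. The design of Section 4.2 satisfies $\sup\mathbb P\{U-L\ge(1+\eta)w_0\}\to0$. No valid design has this property with $1-\eta$ in place of $1+\eta$.

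(b) The minimax risk satisfies

$$\inf_{\text{designs}}\ \sup\ \mathbb E(\hat\tau-\tau^*)^2=(c^*+o(1))\frac VN .$$

The design of Section 4.3 attains it up to the factor $1+\eta$ without knowing the variances.

### 5.4 Comparison with completely randomized experiments

**Proposition 1.** Under Assumptions 1–2, fix $K\ge1$. Every design that enrolls at most $KN/m$ subjects from each subgroup has, for large $N$,

$$\sup\mathbb E(\hat\tau-\tau^*)^2\ge c(K,\kappa)\,\frac{V\log m}{N},\qquad c(K,\kappa)>0.$$

This is the classical bound for detecting one elevated normal mean. It covers both complete randomization and response-adaptive randomization under balanced enrollment. The improvement in Theorem 4 thus requires enrichment.

## 6 Discussion

With many subgroups and a fixed confidence level, optimal enrichment reduces to one stopping problem, and its solution can be learned at negligible cost.

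The results have four limitations. They are asymptotic, and the logarithmic tuning parameters were chosen to simplify the proofs; they are far too conservative for practical use. The outcomes must be sub-Gaussian, whereas Wei, Ma and Wang need only fourth moments for their fixed-$m$ theory. The level $\alpha$ is chosen in advance. Finally, the converse draws the competing effects independently from $F$, and we do not prove a converse to Theorem 3(c) for every fixed list of effects with unknown labels.

Natural next questions are the exact constants for the best few subgroups, and for experiments in which the supply of subjects from each subgroup is limited.

## Supplementary Materials

Constants $c,C$ may depend on $\alpha,\kappa,\eta$ and on a fixed parameter $\delta$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-A})$ for every $A$, uniformly over the model. We write $N$ large without further comment.

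### A Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Take Wald's rule

$$T=\inf\{t:B_t\le-wt/2-\log(1/\alpha)/w\}.$$

Its size is $\alpha$, and $\mathrm E_{-\Delta}T=\log(1/\alpha)/\{w(\Delta-w/2)\}$ for $\Delta\ge w$. This gives the upper bounds.

For any rule with $\mathrm E_{-\Delta}T<\infty$, change of measure, Jensen's inequality and Wald's identity give

$$\mathrm P_0(T<\infty)=\mathrm E_{-\Delta}e^{\Delta B_T+\Delta^2T/2}\ge e^{-\Delta^2\mathrm E_{-\Delta}T/2}.$$

This gives the lower bound.

For (b), when the rule stops, restart it once on the future increments with probability $\delta$. A size $p$ becomes $(1-\delta)p+\delta p^2$, which is increasing in $p$. ∎

**Proof of Theorem 1.** Write $u=t_F+w$ and $\gamma=\gamma_\alpha(F,w)\in(0,\infty)$. Since $V\gamma\ge N$, we have $mw^2\gamma\to\infty$.

Suppose that a conclusion fails. Let $\mathcal A$ be the whole sample space in case (a), and $\{U-L<w\}$ in case (b). Along a subsequence,

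$$\mathbb P^F(\mathcal A)\to1,\qquad \max_j\mathbb P^{F,j}(\mathcal A,\ J\ne j)\le\alpha+o(1). \tag{3}$$

In case (b), the second statement holds because $J\ne j$ implies $\tau^*-\tau_J\ge w$, so coverage fails on $\mathcal A$.

Fix a small $\delta>0$. Apply Lemma 1(b) a bounded number of times to a nearly optimal rule, to obtain a rule of size at most $\delta$. Let $T'$ be the minimum of this rule and Wald's rule of size $\delta$. Then $T'$ has size at most $2\delta$, and $g(\tau)=\mathrm E_{\tau-u}T'$ satisfies

$$\int g\,dF\le C\gamma,\qquad \sup_{\tau\le t_F}g(\tau)\le C/w^2 .$$

We now turn the design into a rule $T$. Draw $I$ with $\mathbb P(I=j)=v_j/V$. Simulate all other subgroups with effects drawn from $F$. For subgroup $I$, supply the design with $v_I$ times the successive increments of $B_t+ut$ over intervals of length $1/v_I$. Under drift $\tau-u$, these are independent $\mathcal N(\tau,v_I)$ observations.

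Let $n_j$ be the number of subjects the design takes from subgroup $j$. The simulation ends at Brownian time $n_I/v_I$. Stop there if $\mathcal A$ occurs and $J\ne I$. Otherwise apply $T'$ to the future increments. By (3), $T$ has size at most $\alpha+3\delta$.

When $\tau$ is drawn from $F$, the simulated experiment has law $\mathbb P^F$ and is independent of $I$. Put $Z=\sum_j(v_j/V)g(\tau_j)$. Then

$$\int\mathrm E_{\tau-u}T\,F(d\tau)\le\frac NV+\mathbb E^F[Z\mathbf 1_{\mathcal A^c}]+\frac{C}{mw^2},$$

where the last term accounts for $J=I$ and is $o(\gamma)$. We have $\mathbb EZ\le C\gamma$ and $\operatorname{Var}Z\le C\gamma/(mw^2)=o(\gamma^2)$. Hence

$$\mathbb E^F[Z\mathbf 1_{\mathcal A^c}]\le\mathbb P^F(\mathcal A^c)\,\mathbb EZ+\sqrt{\operatorname{Var}Z}=o(\gamma).$$

So $T$ costs at most $(1-\eta+o(1))\gamma$.

Apply Lemma 1(b) with parameter $\eta/2$. If $\delta$ is small enough, the new rule has size at most $\alpha$. Its cost is at most $(1+\eta/2)(1-\eta+o(1))\gamma<\gamma$, which contradicts (2). ∎

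### B Runs, boundaries and pilots

We analyze the designs without the overall budget limit, and show that w.o.p. they respect it.

By Bernstein's inequality, w.o.p. all $\hat\sigma_j(d)/\sigma_j(d)=1+O(\ell^{-10})$ and $|\tilde\tau-\tau^*|\le1$. Condition on such a Stage 1 outcome. There are $O(\ell^2)$ looks before time $N$, and every block has length at least $\ell^{28}$. Runs have three properties.

**(R1)** A run of subgroup $j$ up to look $t$ uses $(1+O(\ell^{-10}))v_jt$ subjects.

**(R2)** W.o.p., $|S(t)-\tau_jt|\le\ell\sqrt t$ at all looks of all runs. Indeed, $S(t)-\tau_jt$ is centered and sub-Gaussian with variance proxy $Ct$, and a union bound applies.

**(R3)** For any boundary and any look, the probability of crossing by that look differs by $O(\ell^{-8})$ from its value for Brownian motion with the same drift.

To prove (R3), consider a block of length $z$. Its increment has mean $\tau_jz$ and variance $(1+O(\ell^{-10}))z$. By the Berry–Esseen theorem, its distribution function is within $O(\ell^{-10})$ of that of $\mathcal N(\tau_jz,z)$. Given all other increments, the crossing event is a half-line in this one, or is trivial. Replace the $O(\ell^2)$ increments one at a time.

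**Lemma 2 (Boundaries suffice).** Fix $\delta\in(0,1)$. For large $N$ and every rule $T$ of size at most $\alpha$, some $b\in\mathcal B$ satisfies

$$c_b((1-\delta)\Delta)\le(1-\delta)^{-4}\,\mathrm E_{-\Delta}T+t_1\qquad\text{for all }\Delta>0 .$$

*Proof.* Reduce the size to at most $\alpha-\delta\alpha(1-\alpha)$ by Lemma 1(b). Apply the resulting rule to the path $t\mapsto(1-\delta)B_{t/(1-\delta)^2}$. In the original time scale, round the stopping time up to a look. This gives a rule $R$ of the same size with

$$\mathrm E_{-(1-\delta)\Delta}R\le(1+\delta)(1-\delta)^{-2}(1+1/\ell)\,\mathrm E_{-\Delta}T+t_1 .$$

Under $\mathrm P_0$, let $\mu_i$ be the law of $B_{t_i}$ restricted to $\{R>t_i\}$. Choose $b_{t_1},b_{t_2},\ldots$ in turn, allowing $-\infty$, so that the corresponding measures $\nu_i$ for $T_b$ have the same total masses. Let $\mu_0=\nu_0$ be the point mass at zero, and let $\phi_i=\mathcal N(0,t_i-t_{i-1})$. Then $\mu_i\le\mu_{i-1}*\phi_i$, while

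$$\nu_i(x,\infty)=\min\{\mu_i(\mathbb R),\ (\nu_{i-1}*\phi_i)(x,\infty)\}.$$

By induction, $\nu_i(x,\infty)\ge\mu_i(x,\infty)$ for all $x$.

For $\theta<0$, the likelihood ratio $e^{\theta x-\theta^2t_i/2}$ is decreasing in $x$. Therefore $\mathrm P_\theta(T_b>t_i)\le\mathrm P_\theta(R>t_i)$, and so $\mathrm E_\theta[T_b\wedge D]\le\mathrm E_\theta R$.

Finally replace $b_t$ by $\max\{b_t,-\ell\sqrt t\}$. This cannot increase the cost, and it adds $O(\ell^2e^{-\ell^2/2})$ to the size. The result lies in $\mathcal B$. ∎

Define $h(\Delta)=\min\{D,\max(t_1,\Delta^{-2})\}$ for $\Delta>0$, and $h(\Delta)=D$ for $\Delta\le0$.

**Lemma 3 (Stability of the cost).** The following hold uniformly over $b\in\mathcal B$ and $\Delta\in\mathbb R$.

(a) The function $c_b$ is nonincreasing, and $c\,h(\Delta)\le c_b(\Delta)\le D$.

(b) If $|\Delta'-\Delta|\le\ell^{-5}h(\Delta)^{-1/2}$, then $c_b(\Delta')=(1+O(\ell^{-2}))c_b(\Delta)$.

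(c) A run with $u-\tau_j=\Delta$, stopped when $S(t)-ut\le b_t$ or at $D$, has expected duration $(1+O(\ell^{-2}))c_b(\Delta)$.

*Proof.* We use Pinsker's inequality in this form: Brownian laws on $[0,z]$ whose drifts differ by $x$ are within $|x|\sqrt z/2$ in total variation.

(a) Monotonicity follows by coupling the paths. For $\Delta\le0$, it gives $c_b(\Delta)\ge(1-\alpha)D$. For $\Delta>0$, take $z=(1-\alpha)^2/\Delta^2$. Then $\mathrm P_{-\Delta}(T_b>z)\ge(1-\alpha)/2$. Together with $T_b\ge t_1$, this gives the lower bound.

(b, c) Write $h=h(\Delta)$ and $z=\min\{D,5\ell^2h\}$. If $z<D$, then $\Delta\ge h^{-1/2}$, and there is a look $t\in[4.5\ell^2h,5\ell^2h]$. At this look, both $\Delta t$ and $\Delta't$ exceed $2\ell\sqrt t$. Since $b_t\ge-\ell\sqrt t$, each of the three processes has stopped by then w.o.p.

We may therefore truncate all durations at $z$, with error $O(N^{-1})$. The two Brownian laws on $[0,z]$ differ by $O(\ell^{-4})$, and (R3) applies to the run. The expected durations thus differ by $O(\ell^{-4}z)=O(\ell^{-2}h)$. Now apply (a). ∎

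For fixed effects, put

$$C_b(u)=\sum_jv_jc_b(u-\tau_j).$$

Call $u$ *affordable* if $\min_{b\in\mathcal B}C_b(u)\le(1-2\ell^{-1/2})N$. By Lemma 3(a), every level above an affordable one is affordable.

**Lemma 4 (Pilots).** For each fixed $u$, the following hold w.o.p.

(a) If $u$ is affordable, it is accepted.

(b) If $u$ is accepted with boundary $b$, then $C_b(u)\le(1-\ell^{-1/2}+O(1/\ell))N$.

(c) If $u$ is accepted, one of the pilot's lower confidence bounds $L'=S(t)/t-\ell/\sqrt t$ satisfies $u-L'\le(1+1/\ell)(u-\tau_{(k)})_++\varepsilon$.

*Proof.* Consider the pilot without its abort limit, and write $\Delta_j=u-\tau_j$. On (R2), the run of subgroup $j$ ends at a time $t$ with

$$\ell^{12}h(\Delta_j)\le t\le C\ell^{14}h(\Delta_j). \tag{4}$$

For the lower bound, either $t\ge\ell^{12}D$, or the first stopping condition holds and gives $\Delta_j\ge\ell^6/\sqrt t$. In both cases $t\ge\ell^{12}t_1$ as well. The upper bound is immediate if $h(\Delta_j)=D$. Otherwise $\Delta_j\ge h(\Delta_j)^{-1/2}$, and the first stopping condition holds once $t\ge4\ell^{14}h(\Delta_j)$.

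By (4), $|\hat\Delta_j-\Delta_j|\le\ell^{-5}h(\Delta_j)^{-1/2}$. Lemma 3(b) then applies to every included subgroup and every $b\in\mathcal B$.

Next we control the subsampling. There are at most $m$ nonempty sets of the form $A=\{j:\Delta_j\le x\}$. By Bernstein's inequality, w.o.p. all of them satisfy

$$\Big|q^{-1}\sum_{j\in A\cap\mathcal P}v_j-\sum_{j\in A}v_j\Big|\le\ell^{-1}\sum_{j\in A}v_j+C\ell^3/q .$$

Since $c_b$ is nonincreasing, each set $\{j:c_b(\Delta_j)>z\}$ has this form. Integrate over $z\in[0,D]$ and use $\ell^3D/q\le N/\ell^2$. Simultaneously for all $b\in\mathcal B$, both $q^{-1}\sum_{j\in\mathcal P}v_jc_b(\Delta_j)$ and $\hat C_b$ equal

$$(1+O(1/\ell))\,C_b(u)+O(N/\ell^2). \tag{5}$$

This proves (b).

If $u$ is affordable, then (R1), (4), (5) and Lemma 3(a) show that the pilot uses at most $C\ell^{14}qN<N/\ell^3$ subjects. It is not aborted, and (5) gives acceptance. This proves (a).

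For (c), $\mathcal P$ misses all of the $k$ best subgroups with probability at most $e^{-\ell^2}$. For an included one, (R2) and (4) give

$$u-L'\le\Delta_j+2\ell^{-5}h(\Delta_j)^{-1/2}\le\Delta_j+2\ell^{-5}\max\{\Delta_j,D^{-1/2}\}.$$

Since $\Delta_j\le u-\tau_{(k)}$, the claim follows. ∎

### C Proofs of Theorems 2, 3 and 4(a)

**Lemma 5.** For every fixed configuration of effects, the design of Section 4.2 satisfies (1). If $u$ is affordable, then also:

(a) when $u\le\tau^*$, $\ \mathbb P(\tau_J\ge\tau^*-2\varepsilon)\ge1-\alpha+1/(3\ell)$;

(b) w.o.p., $\ U-L\le(1+1/\ell)(u-\tau_{(k)})_++2\varepsilon$.

*Proof.* Apply Lemma 4 to each pilot, conditionally on the earlier data.

The level $\tilde\tau+2\ge\tau^*+1$ is affordable. Indeed, the boundary $-\ell\sqrt t$ is then crossed at the first look w.o.p., so its cost is $O(N/\ell)$. Hence the first pilot accepts.

Every rejected level lies below every affordable one. The initial lower endpoint is at most $\tau^*-1$, and the final interval is shorter than $N^{-2}$. So, for every affordable $u$,

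$$\hat u\le\max\{u,\tau^*-1\}+N^{-2}. \tag{6}$$

*Budget.* Stages 1 and 2 use $O(N/\ell)$ subjects. Given these stages, the Stage 3 sample sizes are independent and at most $CD$ each. By (R1) and Lemmas 3(c) and 4(b), their total has mean at most $(1-\ell^{-1/2}+O(1/\ell))N$. By Bernstein's inequality, w.o.p. it exceeds its mean by at most $C\ell\sqrt{ND}=o(N/\ell)$. The budget is respected.

*Coverage and (a).* On (R2), $L\le\tau_J$. Fix a best subgroup. If it survives to $D$, then $L\ge\tau^*-2\varepsilon$, and hence $U\ge\tau^*$.

Suppose that $\hat u\le\tau^*+N^{-2}$. By monotonicity, Pinsker's inequality and (R3), the conditional probability of dropping this subgroup is at most

$$\alpha-1/\ell+N^{-2}\sqrt D+O(\ell^{-8})\le\alpha-1/(2\ell).$$

If instead $\hat u>\tau^*$, then $U\ge\tau^*$ automatically. This proves (1). When $u\le\tau^*$, (6) places us in the first case, which proves (a).

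*(b).* If $\hat u\le u+N^{-2}$, apply Lemma 4(c) to the pilot at $\hat u$, and use $U-L=\max\{\hat u-L,2\varepsilon\}$.

Otherwise, (6) gives $\hat u\le\tau^*-1/2$. On (R2), the best subgroup then has $S(t)-\hat ut\ge t/2-\ell\sqrt t>\hat b_t$ at every look. It survives, so $L\ge\tau^*-2\varepsilon\ge\hat u$ and $U-L=2\varepsilon$. ∎

Lemma 5 contains Theorem 2.

**Proof of Theorem 3.** We have $\varepsilon\le2\ell^{12.5}/\sqrt N=o(w)$. Fix $\delta>0$ with $(1-\delta)^{-5}<1+\eta$. Take a rule within a factor $(1-\delta)^{-1}$ of the infimum in (2), and let $b$ be its boundary from Lemma 2.

Put $u=t_F+(1-\delta)w$. For $\tau\le t_F$, we have $u-\tau\ge(1-\delta)(t_F+w-\tau)$. So the subgroups drawn from $F$ contribute to $C_b(u)$ a total with mean at most

$$(1-\delta)^{-5}N^*+Vt_1\le(1-c)N .$$

Their contributions are independent and at most $CD$ each. W.o.p. the total exceeds its mean by $o(N)$. An exceptional subgroup adds at most $CD$. Thus $u$ is affordable w.o.p.

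For (a), Lemma 5(a) gives $\tau_J\ge t_F+w-2\varepsilon>t_F$ with probability at least $1-\alpha$. On this event $J=j$.

For (b), w.o.p. $\tau_{(k)}\ge t_F-\delta_Nw$. Lemma 5(b) gives $U-L\le(1-\delta+o(1))w<w$.

For (c), apply Lemma 2 to a nearly optimal rule for the displayed sum. This shows that $\tau_1$ is affordable, and Lemma 5(a) applies. ∎

**Proof of Theorem 4(a).** Put $w=(1+\eta/2)w_0$. Since $Nw^2\asymp m\ge\ell^{30}$, we have $\varepsilon=o(w)$.

Apply Lemma 2, with $\delta$ small, to Wald's rule for the gap $w$. At level $\tau_{(k)}+w$, the subgroups with $\tau_j\le\tau_{(k)}$ cost at most

$$(1-\delta)^{-4}(1+\eta/2)^{-2}N+Vt_1\le(1-c)N.$$

The others cost at most $CkD=o(N)$. So this level is affordable, and Lemma 5(b) gives the upper bound.

The converse is Theorem 1(b), with $F$ a point mass and $w=(1-\eta)w_0$. ∎

### D Proof of Theorem 4(b)

**Lower bound.** Work in the Gaussian submodel. Let $R^2>0$ be the maximum risk of a design. We may assume $R^2\le V/N$. Put $a=(1+\rho)R$.

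Let $\mathbb P_0$ be the law with all effects zero. Let $\mathbb Q$ be the mixture in which subgroup $j$, chosen with probability $v_j/V$, has effect $a$. Write $X_j$ for the sum of the $n_j$ rescaled observations from subgroup $j$. By Jensen's inequality,

$$\frac{d\mathbb Q}{d\mathbb P_0}=\sum_j\frac{v_j}V\exp\Big\{\frac{aX_j}{v_j}-\frac{a^2n_j}{2v_j}\Big\}\ge\exp\Big\{\frac aV\sum_jX_j-\frac{a^2N}{2V}\Big\}.$$

Under $\mathbb P_0$, $\sum_jX_j$ is the terminal value of a martingale with variance at most $CN$. So the first term in the exponent has variance $O(1/m)$. It is therefore $o(1)$ on an event $\mathcal G$ with $\mathbb P_0(\mathcal G)\to1$.

Since $\mathbb E_0\hat\tau^2\le R^2$, Minkowski's inequality gives

$$R^2\ge\mathbb E_{\mathbb Q}(\hat\tau-a)^2\ge e^{-a^2N/(2V)-o(1)}\Big(a\sqrt{\mathbb P_0(\mathcal G)}-R\Big)^2=e^{-a^2N/(2V)-o(1)}\rho^2R^2 .$$

Hence $(1+\rho)^2R^2N/(2V)\ge2\log\rho-o(1)$. That is, $R^2\ge(c^*-o(1))V/N$.

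**Upper bound.** Use the design of Section 4.3. We have $s^{-2}\asymp N/m=\ell t_1$ and $\varepsilon=o(s)$. W.o.p., Stage 2′ uses $O(q\ell^4N)=o(N)$ subjects and includes one of the $k$ best subgroups. By (R2),

$$\tau_{(k)}\le y\le\tau^*+2s/\ell .$$

Condition on such an outcome.

*Budget.* Driftless Brownian motion, monitored continuously, reaches the line $a_0t/2-x_0/a_0$ in expected time $2x_0/a_0^2=c^*/s^2$.

In time units of $s^{-2}$, the first look is $O(1/\ell)$ and the grid becomes dense. Brownian motion passes strictly below the line immediately after touching it. So the crossing time on the grid converges almost surely to the continuous one. It is dominated by one plus twice the last time above the line, which is integrable. Its mean is therefore $(1+o(1))c^*/s^2$.

A run with $\tau_j\le y$ ends by time $C\ell^2/s^2$ w.o.p. By monotonicity and (R3), its expected duration is at most $(1+o(1))c^*/s^2$. The other runs use at most $CkD=o(N)$ subjects in total. The expected total is at most $(1+o(1))N/(1+\eta)$, and Bernstein's inequality shows that the budget is respected w.o.p.

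*Error.* Put $a=\tau^*-y\ge-2s/\ell$. On (R2), $L\le\tau^*$. The projection cannot increase the error, so the error is at most $|a-s|$. If $a\le2s$, this is at most $(1+2/\ell)s$.

Suppose that $a>2s$. If the best subgroup survives, the error is at most $2\varepsilon$. By the Brownian line-crossing formula and (R3), it is dropped with probability at most

$$e^{-x_0(2a/a_0-1)}+O(\ell^{-8})\le\frac{s^2}{(a-s)^2}+O(\ell^{-8}).$$

To verify the inequality, note that $a\mapsto-2\log\{(a-s)/s\}$ is convex. At $a_0$ its value is $-x_0$. Its slope there is $-2/(\rho s)$, which equals $-2x_0/a_0$ by the equation defining $\rho$. The exponent on the left is thus its tangent line.

For $2s<a\le\ell^3s$, the mean squared error on (R2) is consequently at most $s^2+O(\ell^{-2}s^2)+4\varepsilon^2$. For $a>\ell^3s$, the best subgroup survives on (R2), because $\ell/\sqrt{t_1}=O(\ell^{3/2}s)$.

Finally, the error is always at most $1+|\tilde\tau-\tau^*|$, which has a bounded fourth moment. The exceptional events therefore contribute $O(N^{-2})$. The risk is at most $(1+\eta+o(1))c^*V/N$, and $\eta$ is arbitrary. ∎

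### E Proof of Proposition 1

Work in the Gaussian submodel. Reveal $n=\lfloor KN/m\rfloor$ observations from every subgroup, which is enough to simulate the design. Let $a^2=(\min_jv_j)\log m/(2n)$.

Compare the zero configuration with the mixture that gives effect $a$ to one uniformly chosen subgroup. Their chi-square divergence is

$$m^{-2}\sum_j\big(e^{a^2n/v_j}-1\big)\le m^{-1/2}\to0 .$$

The target is $0$ under one law and $a$ under the other. The maximum risk is therefore at least $(1-o(1))a^2/4$, which is of order $V\log m/N$. ∎
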